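# The Price of a Hidden Switch: Long-Term Memory in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many non-stationary environments return again and again to a few regimes. An agent that remembers these regimes should recover from a change faster than one that starts over. We determine how much faster. An agent plays $N$ episodes of length $H$ with $S$ states and $A$ actions, while the environment switches $J$ times, without notice, among $M$ unknown MDPs. The best known regret bounds scale as $\sqrt{SAJN}$. If the $M$ MDPs were known, $\sqrt{MJN}$ would be achievable. We prove that regret $\tilde O(H(SA)^{1/4}\sqrt{MJN})$ is achievable, up to an additive term that is polynomial in the problem size, sublinear in $N$, and independent of $J$. We also prove that the exponent $1/4$ of $S$ is optimal: with one switch per $S^{1/2-\delta}$ episodes, every algorithm can be forced into linear regret for $\exp(S^{\Omega(1)})$ episodes. Memory therefore reduces the cost of a switch from about $S$ episodes to about $\sqrt S$, and no further.

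## 1 Introduction

Reinforcement learning (RL) agents often operate in environments that change. A robot moves between surfaces, a network alternates between traffic patterns, and a recommender faces changing demand. The agent is rarely told when a change occurs. Existing algorithms with guarantees cope by discarding old data, so each change costs about as much as learning a new MDP.

This seems wasteful when regimes recur. In prediction with expert advice, exploiting recurrence is known as the *long-term memory* problem. Bousquet and Warmuth (2002), answering a question of Freund, showed that the size of the full expert class is paid only once per distinct expert. Each later switch costs only the identification of a member of the small recurring pool.

To our knowledge, the corresponding question for MDPs has remained open. If the $M$ recurring MDPs were known, running Exp3.S (Auer et al., 2002) over their optimal policies would give regret $\tilde O(\sqrt{MJN})$, with no dependence on the number of states. Can an agent that must learn these MDPs reach such a rate after polynomially many episodes? If not, what is the best possible dependence on the number of states?

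We answer both questions.

- We prove that regret $\tilde O(H(SA)^{1/4}\sqrt{MJN})+\mathrm{poly}(S,A,M,H)\,\tilde O(N^{4/5})$ is achievable. We assume no separation between the MDPs and no minimum time between switches.
- We prove that the exponent $1/4$ of $S$ cannot be lowered by any algorithm whose remaining regret is polynomial in the problem size and polynomially sublinear in $N$.
- We show that a rate free of $S$ remains impossible when switches occur only between episodes.
- As a consequence, in corruption-robust RL the cost of a corrupted episode must be at least $S^{1/2-o(1)}$ for such algorithms, even when all corruptions are fixed in advance.

Our results are statistical. We do not claim computational efficiency.

## 2 Related Work

**Non-stationary RL and Long-Term Memory.** Jaksch et al. (2010) and Gajane et al. (2018) handle changes at arbitrary steps by restarts and sliding windows. Wei and Luo (2021) obtain regret $\tilde O(\mathrm{poly}(H)\sqrt{SAJN})$ in episodic MDPs. Gerogiannis et al. (2026) give nearly matching upper and lower bounds for piecewise-stationary MDPs. These bounds do not improve when regimes recur. Recurring regimes were modeled as hidden-mode MDPs by Choi et al. (2000). Zheng et al. (2019) study long-term memory for experts and adversarial bandits.

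**Multi-task RL and Latent MDPs.** Brunskill and Li (2013) and Nguyen and Mehta (2023) learn a finite set of MDPs when task boundaries are announced, the MDPs are separated, and tasks are long. In a latent MDP, the environment is redrawn in every episode. Kwon et al. (2021) prove a lower bound exponential in $M$ for that model, and Chen et al. (2024) study when separation removes it. Their hard instances switch in most episodes, so they do not address rare switches. Our upper bound uses second moments from two samples of the same hidden regime, as Kwon et al. (2022) do for latent bandits.

**Corruption and Adversarial Transitions.** Regret bounds for corrupted MDPs multiply the number of corrupted episodes by a polynomial in $S$ and $A$ (Lykouris et al., 2021; Wei et al., 2022). Wu et al. (2021) show that such a factor is needed against an adversary who reacts to the agent's current behavior. Our adversary is oblivious. In linear models, misspecification and corruption are amplified by the square root of the dimension (Du et al., 2020; Liu et al., 2024). We find a similar effect in tabular MDPs. One of our constructions hides information in the state by random relabeling, a device also used by Tian et al. (2021).

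**Information-Theoretic Analysis.** We follow Russo and Van Roy (2016) in charging the regret of posterior sampling to information gain, and Bubeck et al. (2015) in passing to the worst case by minimax duality. Our treatment of rarely visited states is a coverability argument in the spirit of Xie et al. (2023).

## 3 Preliminaries

### 3.1 Episodic MDPs

The state space is a disjoint union of layers $\mathcal S_1,\dots,\mathcal S_{H+1}$, with $\mathcal S_1=\{s_1\}$ and $S$ states in total. There are $A$ actions. A *kernel* $P$ assigns to each state-action pair $x=(s,a)$ in layer $h\le H$ a distribution $P(x)=P(\cdot\mid x)$ on $\mathcal S_{h+1}$.

Rewards are a known function of transitions, and the total reward of every trajectory lies in $[0,1]$. Unknown binary rewards can be included by storing the last reward in the state and rescaling by $H$.

For a policy $\pi$, let $P^\pi$ be the law of the trajectory, and let $d_P^\pi(x)$ be the probability of visiting $x$. Let $V^*(P)$ be the optimal value, and fix an optimal deterministic Markov policy $\pi_P$.

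### 3.2 Divergences

We write $\mathrm{Hel}^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$, and $I(\cdot\,;\cdot)$ for mutual information. We use data processing and the standard inequalities

$$\mathrm{TV}^2\le \mathrm{Hel}^2\le \min\{2,\mathrm{KL}\},\qquad q(E)\le 2p(E)+2\,\mathrm{Hel}^2(p,q)\ \text{ for every event }E. \tag{1}$$

## 4 Formulation

### 4.1 Switching Among Recurring MDPs

An instance consists of a *library* $\theta=(\theta_1,\dots,\theta_M)$ of kernels and a *schedule* $\mu\in[M]^{NH}$. Both are fixed in advance and unknown to the agent. The $t$-th of the $NH$ steps uses kernel $\theta_{\mu_t}$. A *switch* is an index $t$ with $\mu_t\ne\mu_{t+1}$, and there are at most $J$ switches. The agent knows $M,J,N$ and observes only its trajectories.

Because states are layered, the kernels used during episode $n$ form a single kernel $P_n$. We measure the dynamic regret

$$\mathrm{Reg}=\sum_{n=1}^N V^*(P_n)-\mathbb E[\text{total reward}].$$

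Throughout, $\iota=\log(2SAMHN)$.

### 4.2 Attainable Exponents

Learning the library must cost a polynomial in $S$. Long-term memory concerns the part of the regret that grows with $J$.

**Definition 1.** An exponent $\gamma\ge0$ is *attainable* if there is a constant $k\ge1$ such that, for all problem parameters, some algorithm guarantees on every instance

$$\mathrm{Reg}\le k(MHA\iota)^k\,S^{\gamma}\sqrt{JN}+k(MHAS)^kN^{1-1/k}.$$

An algorithm with exponent $\gamma$ tolerates about one switch per $S^{2\gamma}$ episodes. Earlier work attains $\gamma=1/2$. A known library corresponds to $\gamma=0$.

## 5 Main Results

### 5.1 Upper Bound

**Theorem 1.** There is a randomized algorithm such that, for every library and every schedule with at most $J$ switches,

$$\mathrm{Reg}=O\Big(\iota H(SA)^{1/4}\sqrt{MJN}+\iota^2MHS^{5/2}A^{3/2}N^{4/5}\Big).$$

The proof is in Appendix B. After polynomially many episodes, the average regret is small whenever the mean time between switches exceeds $MH^2\sqrt{SA}$ by logarithmic factors. Earlier guarantees need this time to be at least of order $SA$.

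### 5.2 Lower Bound with Switches at Arbitrary Steps

**Theorem 2.** For every $\delta\in(0,1/2)$ there are $c>0$ and problem sizes with $S$ arbitrarily large and $A,H,M\le S^\delta$ for which the following holds. For every $N\le\exp(S^c)$ and every algorithm, some instance with at most $S^{-1/2+\delta}N$ switches has $\mathrm{Reg}\ge0.9N$.

The proof is in Appendix C.1. Together, the two theorems determine the exponent.

**Corollary 1.** An exponent $\gamma$ is attainable if and only if $\gamma\ge1/4$.

In the hard instances, nearly all episodes use one MDP. This gives a lower bound in the corruption model of Lykouris et al. (2021).

**Corollary 2.** Take the sizes and $N$ of Theorem 2. For every algorithm there is a kernel $P$, and a replacement of $P$ by other kernels in at most $S^{-1/2+\delta}N$ episodes, all fixed in advance, such that the expected total reward is at most $NV^*(P)-0.9N$.

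In multi-armed bandits, by contrast, Exp3 pays $O(1)$ per round corrupted in advance, however many arms there are.

### 5.3 Lower Bound with Switches Between Episodes

Theorem 2 uses switches inside episodes. A different construction shows that forbidding them does not remove the dependence on $S$.

**Theorem 3.** For every $K\ge1$ there are $\eta>0$, a constant $M$, and problem sizes with $S$ arbitrarily large, $A=2$ and $H=O(\log S)$ for which the following holds. For every $N\le S^K$ and every algorithm, some instance with at most $S^{-\eta}N$ switches, all between episodes, has $\mathrm{Reg}\ge0.9N$.

Thus $\gamma=0$ is not attainable in this restricted model either. The proof is in Appendix C.2. We do not determine the best exponent for the restricted model.

## 6 Proof Overview

### 6.1 Reducing to a Bayesian Problem

Let $\Theta$ be the set of libraries whose transition probabilities are multiples of $1/(SN^2H)$. Define

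$$L_0=MS^2A\log(SN^2H+1),\qquad L_1=L_0+(J+1)\log(MNH).$$

Then $\log|\Theta|\le L_0$. There are at most $(MNH)^{J+1}$ schedules, so under any prior on these instances the entropy of $(\theta,\mu)$ is at most $L_1$.

**Lemma 1.** Suppose that for every prior on instances with $\theta\in\Theta$, some algorithm has expected regret at most $B$. Then one randomized algorithm has regret at most $B+2$ on every instance.

### 6.2 The Bayesian Algorithm

Set

$$\ell=2\big\lceil\sqrt{SA}\log(2MN)\big\rceil,\qquad \kappa=N^{-4/5},\qquad \alpha=\sqrt{\ell L_1/(MN)}.$$

A *probe* repeats one deterministic Markov policy for $\ell$ episodes. While at least $\ell$ episodes remain, the algorithm applies the first applicable rule below, computing information under its current posterior. It plays the remaining episodes arbitrarily.

1. If some probe gives information more than $\kappa$ about $\theta$, run it.
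2. If some probe gives information more than $\alpha$ about $(\theta,\mu)$, run it.
3. Sample the currently active kernel $P$ from the posterior, and play $\pi_P$ for one episode.

The threshold $\kappa$ can be tiny because the library is learned only once. The schedule keeps producing new uncertainty, so rule 2 has its own threshold.

To analyze rule 3, we compare one MDP with a mixture of MDPs. The mixture is not Markov, so we need a substitute for the usual simulation lemma.

**Lemma 2.** Let $P$ be a kernel, $\pi$ a deterministic Markov policy, and $P'$ a random kernel. Put $t_P(x)=\mathbb E_{P'}\mathrm{TV}(P(x),P'(x))$. There is a function $g\ge0$ with $\sum_xg(x)\le H$ such that

$$\mathrm{TV}\big(P^\pi,\mathbb E_{P'}P'^\pi\big)\le2\sum_xg(x)t_P(x),\qquad g(x)\le2\,\mathbb E_{P'}\min\{g(x),d^\pi_{P'}(x)\}.$$

We split this sum at visitation probability $\lambda$. A pair that can be reached with probability $\lambda$ can be sampled twice in about $1/\lambda$ episodes. This detects disagreement among the $M$ kernels, provided no switch intervenes. The remaining pairs are covered together by posterior sampling, at the cost of a factor $\lambda SA$. The two costs balance at $\lambda=1/\sqrt{SA}$.

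**Lemma 3.** Consider a history at which rule 3 is applied. Let $p$ and $p_1$ be the posterior probabilities of a switch inside the next $\ell$ episodes and inside the next episode, respectively. Let $I$ be the information about $(\theta,\mu)$ in the next trajectory. The conditional expected regret of that episode is

$$O\Big(M\alpha+H\sqrt M(SA)^{1/4}\sqrt{I+p_1}+H\sqrt{Mp}+H\sqrt M(SA\kappa)^{1/4}\Big).$$

### 6.3 The Hard Instances

The instance for Theorem 2 lies at the boundary between the two cases above. Its good policy spreads over about $\sqrt S$ special states, which form about a $1/\sqrt S$ fraction of all states. An uninformed agent rarely reaches one, whether it explores broadly or aims at a particular state.

Rare interruptions can therefore account for most visits to these states and cancel the evidence that they are special. We make the cancellation exact until the agent correctly guesses many of the good policy's actions within a single stage of an episode.

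## 7 Conclusion

When an environment switches without notice among a few unknown MDPs, the optimal dependence of the $\sqrt{JN}$ term on the number of states is $S^{1/4}$. Memory gives a quadratic saving, but it cannot substitute for knowing the MDPs. It remains open to attain this rate efficiently, to sharpen the dependence on $M$, $A$ and $H$, and to find the best exponent when switches occur only between episodes.

## A Omitted Proofs in Section 6

### A.1 Proof of Lemma 1

There are finitely many instances with $\theta\in\Theta$ and finitely many deterministic algorithms. By the minimax theorem, one mixture of deterministic algorithms has regret at most $B$ on all these instances.

Any library can be rounded into $\Theta$ while changing each transition distribution by at most $1/(N^2H)$ in total variation. This changes the law of the whole interaction by at most $1/N$, and hence the expected total reward by at most $1$. It also changes $\sum_nV^*(P_n)$ by at most $1$. ∎

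### A.2 Proof of Lemma 2

Along a trajectory of positive probability under $P^\pi$, write $x_h=(s_h,a_h)$ and define

$$c_h=\mathbb E_{P'}\Big(1-\frac{P'(s_{h+1}\mid x_h)}{P(s_{h+1}\mid x_h)}\Big)_+,\qquad C_h=c_1+\dots+c_h,\qquad C_0=0.$$

For nonnegative numbers $r_i$ we have $\min\{1,\prod_i r_i\}\ge1-\sum_i(1-r_i)_+$. So every prefix $\tau$ with $h$ transitions satisfies

$$\mathbb E_{P'}\min\{P^\pi(\tau),P'^\pi(\tau)\}\ge(1-C_h)P^\pi(\tau). \tag{2}$$

For $x$ in layer $h$, set $g(x)=P^\pi(x_h=x,\ C_{h-1}\le1/2)$. The values of $g$ sum to at most one in each layer. Summing (2) over the prefixes counted by $g(x)$ gives the second inequality of the lemma.

Applying (2) to complete trajectories gives

$$\mathrm{TV}\big(P^\pi,\mathbb E_{P'}P'^\pi\big)\le\mathbb E_{P^\pi}\min\{1,C_H\}\le2\,\mathbb E_{P^\pi}\sum_hc_h\mathbf 1\{C_{h-1}\le1/2\}.$$

The last step holds because the sum either equals $C_H$ or exceeds $1/2$. Given the trajectory up to $x_h$, the mean of $c_h$ is $t_P(x_h)$. This proves the first inequality. ∎

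### A.3 Proof of Lemma 3

All probabilities are conditional on the current history. The regret of an episode is at most one, so we may assume $p\le1/6$.

Let $m$ be the index active at the first step of the episode, and put $P=\theta_m$. Let $P',P''$ be independent copies of $P$. Write $\bar\pi$ for the randomized policy of rule 3, and $g_P$ for the function given by Lemma 2 with $\pi=\pi_P$. Define

$$\bar d(x)=\mathbb E\,d_{P'}^{\pi_P}(x),\qquad v(x)=\mathbb E\,\mathrm{Hel}^2(P(x),P'(x)),\qquad \Sigma=\sum_x\bar d(x)v(x).$$

Lemma 2 and Jensen's inequality give

$$\mathbb E\,g_P(x)\le2\bar d(x),\qquad \mathbb E\,t_P(x)^2\le v(x). \tag{3}$$

If $P$ were active throughout the episode, the expected regret would be the value of $\pi_P$ in $P$ minus its value in $P'$, averaged over both. Hence the actual expected regret is at most

$$p_1+\mathbb E\min\Big\{1,\ 2\sum_xg_P(x)t_P(x)\Big\}. \tag{4}$$

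**Step 1: information controls $\Sigma$.** Fix a layer. Let $d,d',d''$ be the laws of its state-action pair under $\bar\pi$ in $P,P',P''$. Write $d\otimes P$ for the joint law of the pair and its successor. The triangle inequality gives

$$\Big(\sum_xd''(x)\mathrm{Hel}^2(P(x),P'(x))\Big)^{1/2}\le\mathrm{Hel}(d'',d)+\mathrm{Hel}(d\otimes P,d'\otimes P')+\mathrm{Hel}(d',d'').$$

Square, take expectations, and use data processing. This layer then contributes at most $9\,\mathbb E\,\mathrm{Hel}^2(P^{\bar\pi},P'^{\bar\pi})$ to $\Sigma$.

Let $q$ be the posterior predictive law of the next trajectory. For i.i.d. vectors $X,X'$ and a fixed vector $y$, we have $\mathbb E\|X-X'\|^2\le2\mathbb E\|X-y\|^2$. So the contribution is at most $18\,\mathbb E\,\mathrm{Hel}^2(P^{\bar\pi},q)$.

Outside an event of probability $p_1$, the law of the trajectory given $(\theta,\mu)$ is $P^{\bar\pi}$. By (1),

$$\Sigma\le18H(I+2p_1). \tag{5}$$

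**Step 2: light pairs.** Put $\lambda=1/\sqrt{SA}$. Call $x$ *heavy* if some deterministic Markov policy $\pi_x$ satisfies $\Pr(d_P^{\pi_x}(x)\ge\lambda)\ge1/3$. Call it *light* otherwise.

The second inequality of Lemma 2 implies that $d_{P'}^{\pi_P}(x)\ge g_P(x)/4$ with probability at least $1/3$ over $P'$. Thus $g_P(x)<4\lambda$ for every light $x$ and every $P$. By Cauchy–Schwarz and (3),

$$\mathbb E\sum_{x\text{ light}}g_P(x)t_P(x)\le\Big(\sum_{x\text{ light}}\frac{\mathbb E\,g_P(x)^2}{\bar d(x)}\Big)^{1/2}\Sigma^{1/2}\le\big(8\sqrt{SA}\,\Sigma\big)^{1/2}. \tag{6}$$

Pairs with $\bar d(x)=0$ contribute nothing, by (3).

**Step 3: heavy pairs can be sampled twice.** For heavy $x$, let $Q^x$ be the predictive law of the probe that repeats $\pi_x$, and let $Q^x_\theta$ be its law given $\theta$. If the current kernel stayed active, these laws would be

$$F^x=\mathbb E\,(P^{\pi_x})^{\otimes\ell},\qquad F^x_\theta=\mathbb E\big[(P^{\pi_x})^{\otimes\ell}\mid\theta\big].$$

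Let $p_\theta$ be the probability of a switch inside the probe given $\theta$, and set

$$e_\theta=p+p_\theta+\max_{x\text{ heavy}}\mathrm{TV}(Q_\theta^x,Q^x).$$

For every heavy $x$, the law $F_\theta^x$ is within $e_\theta$ of both $F^x$ and $Q^x$ in total variation. Since rule 1 does not apply, $\mathbb E\,\mathrm{TV}(Q_\theta^x,Q^x)^2\le\kappa$. Therefore

$$\bar e:=\mathbb E\,e_\theta\le2p+\sqrt{SA\kappa}. \tag{7}$$

Let $E_x$ be the event that the probe visits $x$ fewer than twice, and put $\phi_x(P)=(P^{\pi_x})^{\otimes\ell}(E_x)$. If $d_P^{\pi_x}(x)\ge\lambda$, then considering the two halves of the probe gives

$$\phi_x(P)\le2e^{-\lambda\ell/2}\le1/(MN)\le\alpha.$$

With probability at least $1/3-p\ge1/6$, this holds and there is no switch inside the probe. Since rule 2 does not apply, some $(\theta,\mu)$ in this event has a probe law whose KL divergence to $Q^x$ is at most $6\alpha$. By (1), $Q^x(E_x)\le14\alpha$. Hence $F_\theta^x(E_x)\le14\alpha+e_\theta$.

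Let $w$ be the conditional probability of the realized index $m$ given $\theta$. Then $\mathbb E[1/w]\le M$ and $F_\theta^x\ge w\,(P^{\pi_x})^{\otimes\ell}$. Call $(\theta,m)$ *good* if $w\ge2(14\alpha+e_\theta)$. For good $(\theta,m)$, we have $\phi_x(P)\le1/2$ for all heavy $x$ simultaneously. Since $m$ takes at most $M$ values,

$$\Pr(\text{not good})\le\min\{1,\ 28M\alpha+2M\bar e\}\le28M\alpha+\sqrt{2M\bar e}. \tag{8}$$

**Step 4: second moments at heavy pairs.** Fix a good $(\theta,m)$ and a heavy $x$. Put $\bar P(x)=\mathbb E\,P'(x)$. Choose a set $U$ of successors attaining $\mathrm{TV}(P(x),\bar P(x))$, and put $u=\bar P(U\mid x)$.

Define a statistic $Z$ of the probe as follows. On $E_x$, let $Z=0$. Otherwise let $s',s''$ be the successors at the first two visits to $x$, and let

$$Z=(\mathbf 1\{s'\in U\}-u)(\mathbf 1\{s''\in U\}-u).$$

Under any fixed kernel $\tilde P$, these successors are independent draws from $\tilde P(x)$, given which episodes visit $x$. So the mean of $Z$ is $(1-\phi_x(\tilde P))(\tilde P(U\mid x)-u)^2\ge0$. Since $|Z|\le1$,

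$$\frac w2\,\mathrm{TV}(P(x),\bar P(x))^2\le\mathbb E_{F_\theta^x}Z\le\mathbb E_{F^x}Z+2e_\theta\le v(x)+2e_\theta.$$

Also $t_P(x)\le\mathrm{TV}(P(x),\bar P(x))+\sqrt{v(x)}$. It follows that $w\,t_P(x)^2\le6v(x)+8e_\theta$. By Cauchy–Schwarz and (3),

$$\begin{aligned}\mathbb E\Big[\mathbf 1_{\rm good}\sum_{x\text{ heavy}}g_P(x)t_P(x)\Big]&\le\Big(\mathbb E\frac{\sum_xg_P(x)}w\Big)^{1/2}\Big(\mathbb E\sum_xg_P(x)(6v(x)+8e_\theta)\Big)^{1/2}\\&\le\sqrt{MH(12\Sigma+8H\bar e)}.\end{aligned} \tag{9}$$

Expression (4) is at most $p_1$, plus (8), plus twice the sum of (6) and (9). Substituting (5) and (7) proves the lemma. ∎

## B Omitted Proof for the Upper Bound

**Proof of Theorem 1.** Fix a prior and run the algorithm of Section 6.2. By the chain rule, the expected total information gained is at most $L_0$ about $\theta$ and at most $L_1$ about $(\theta,\mu)$. So rule 1 is applied at most $L_0/\kappa$ times in expectation, and rule 2 at most $L_1/\alpha$ times. Each application costs at most $\ell$. The final episodes also cost at most $\ell$.

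Each switch lies inside at most one episode, and inside at most $\ell$ windows of $\ell$ consecutive episodes. Summing over the applications of rule 3 therefore gives

$$\mathbb E\sum I\le L_1,\qquad\mathbb E\sum p_1\le J,\qquad\mathbb E\sum p\le\ell J.$$

By Lemma 3 and Cauchy–Schwarz, the expected regret is at most a constant times

$$\ell+\frac{\ell L_0}\kappa+\frac{\ell L_1}\alpha+M\alpha N+H\sqrt M(SA)^{1/4}\sqrt{N(L_1+J)}+H\sqrt{MN\ell J}+H\sqrt M\,N(SA\kappa)^{1/4}.$$

The third and fourth terms both equal $\sqrt{MN\ell L_1}$. We have $\ell=O(\iota\sqrt{SA})$, $L_0=O(\iota MS^2A)$, $L_1=O(\iota(J+MS^2A))$ and $\kappa=N^{-4/5}$. Substituting these gives the bound of Theorem 1 for this prior. Lemma 1 completes the proof. ∎

## C Lower Bounds

### C.1 Proof of Theorem 2 and Corollary 2

Fix an integer $j\ge2/\delta$, so that $j\ge4$. Let $b$ be an integer tending to infinity. Asymptotic notation treats $j$ as constant. Set

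$$R=b^{2j},\qquad A=2jR,\qquad \rho=b/R,\qquad W=(2b+2)^j,\qquad\omega_i=\tfrac34(4b\rho)^{j-i}\quad(0\le i\le j).$$

For large $b$, we have $\rho\le1/2$ and $4b\rho<1$.

**States.** An episode has $b$ *stages*. A stage consists of $jR$ *questions* $(i,t)\in[j]\times[R]$, in lexicographic order, followed by one *gate* step. Thus $H=b(jR+1)$.

A state contains the step number, a *register* in $\mathbb Z_W$, and a *core*. The core is either an absorbing symbol $\bot$ or a list of $j$ slots. Each slot is empty or holds an element of $[R]\times[A]$. Initially all slots are empty and the register is zero. The total reward is one if the final core is not $\bot$, and zero otherwise.

**The decoy kernel $P^\circ$.** Suppose the core is not $\bot$.

- At question $(i,t)$, if slot $i$ is empty, action $a$ writes $(t,a)$ into it with probability $\rho$. In all other cases the core is unchanged.
- At the gate, the agent passes with probability $1/2$, which empties the slots. Otherwise the core becomes $\bot$.

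At every step, the register is redrawn uniformly and independently.

**The main kernel $P^z$.** Let $z\in[A]^{j\times R}$ be a secret. The action $z_{i,t}$ at question $(i,t)$ is a *right answer*. Slot $i$ is *correct* if it holds $(t,z_{i,t})$ for some $t$. The kernel $P^z$ agrees with $P^\circ$ with two exceptions.

- If slots $1,\dots,i-1$ are correct and slot $i$ is empty, a right answer to question $(i,t)$ is written with probability $\rho(1-\omega_i)$.
- If all slots are correct, the agent passes the gate with probability one.

The policy that always answers right leaves a given slot empty with probability at most $(1-\rho/4)^R\le e^{-b/4}$. Hence

$$V^*(P^z)\ge1-bj\,e^{-b/4}=1-o(1). \tag{10}$$

For a history within one stage, define its *weight* $w$ as $1-\omega_0$ times the product of the ratios $P^z/P^\circ$ over its core transitions.

**Lemma 4.** Every history within a stage that has at most $b$ right answers has weight less than one. Before the gate transition, these weights take at most $W$ values.

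*Proof.* Before the gate, the weight changes only at a right answer to some $(i,t)$ when slots $1,\dots,i-1$ are correct and slot $i$ is empty. If the answer is written, the weight is multiplied by $1-\omega_i$. Otherwise it is multiplied by $1+\rho\omega_i/(1-\rho)\le e^{2\rho\omega_i}$. For each $i$, the first factor occurs at most once and the second at most $b$ times. This gives at most $W$ values.

We show by induction that $w\le1-\omega_{i-1}$ on reaching question $(i,1)$ with slots $1,\dots,i-1$ correct. This holds for $i=1$. As long as slot $i$ remains empty,

$$w\le(1-\omega_{i-1})e^{2b\rho\omega_i}=(1-\omega_{i-1})e^{\omega_{i-1}/2}<1.$$

If slot $i$ becomes correct, the weight falls below $1-\omega_i$, as required. If it does not, the weight does not change again in this stage after the questions $(i,\cdot)$.

If all slots are correct at the gate, then $w\le1-\omega_j=1/4$. The gate multiplies the weight by at most two. ∎

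**The masking kernels.** Let $\mathcal W$ be the set of weights before the gate in Lemma 4. Fix an injection $\mathrm{code}:\mathcal W\to\mathbb Z_W$, and set $\mathrm{code}(w)=0$ for $w\notin\mathcal W$. For each pair of keys $(k,k')\in\mathbb Z_W^2$, define a kernel that acts as follows on a state with register $u$.

1. At the first step of a stage, set $w=1-\omega_0$. At other steps, let $w\in\mathcal W$ satisfy $\mathrm{code}(w)=u-k$.
2. Draw the next core $y$ with probability $\big(P^\circ(y)-wP^z(y)\big)/(1-w)$. Here $P^\circ(y)$ and $P^z(y)$ are the core transition probabilities at the current state and action.
3. Set the next register to $\mathrm{code}\big(wP^z(y)/P^\circ(y)\big)+k'$.

If step 1 has no solution or step 2 does not define a distribution, the kernel follows $P^\circ$. Each masking kernel is Markov. The library consists of $P^z$ and these kernels, so $M=W^2+1$.

**The random instance.** Draw $z$ uniformly. Independently, each stage of each episode is *masked* with probability $\omega_0$. An unmasked stage uses $P^z$ throughout. For a masked stage, draw independent uniform keys $k_0,\dots,k_{jR+1}$, and use kernel $(k_{t-1},k_t)$ at its $t$-th step. All these choices are made before the interaction.

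**Lemma 5.** Fix $z$ and average over the schedule. Until the agent chooses its $b$-th right answer within some stage, its observations have the same law as in $P^\circ$.

*Proof.* Within a stage, we prove two claims by induction on the step. First, the conditional probability that the stage is unmasked, given the observations, is the current weight $w$. Second, if the stage is masked, the active kernel decodes this weight. Both claims hold at the start of the stage.

Suppose fewer than b right answers have been given before the current step. By Lemma 4, $w<1$ and $wP^z(y)\le P^\circ(y)$ for every possible next core $y$. Step 2 therefore defines a distribution. The conditional law of the next core is

$$wP^z(y)+(1-w)\frac{P^\circ(y)-wP^z(y)}{1-w}=P^\circ(y).$$

The next register is uniform and independent of $y$ whether or not the stage is masked, because the new key is fresh. By Bayes' rule, the probability that the stage is unmasked becomes $wP^z(y)/P^\circ(y)$, which is the new weight. Before the gate, this weight lies in $\mathcal W$, so the next masking kernel decodes it. ∎

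**Regret.** In $P^\circ$, the agent's actions are independent of $z$. A given stage therefore contains at least $b$ right answers with probability at most $\binom{jR}{b}A^{-b}\le2^{-b}$. Also, every policy has value $2^{-b}$ in $P^\circ$.

Let $N\le2^{b/2}$. By Lemma 5 and a union bound over the $Nb$ stages, the expected total reward in the random instance is at most

$$N\big(2^{-b}+Nb\,2^{-b}\big)=o(N).$$

An episode contains a masked stage with probability at most $b\omega_0=o(1)$. With (10), this shows that the regret averaged over instances is $(1-o(1))N$.

**Switches and sizes.** We have $\omega_0=O(R^{1-j})$. Each masked stage causes at most $jR+2$ switches. So the expected number of switches is $O(NbR^{2-j})=o(NR^{3-j})$. By Markov's inequality, there are at most $NR^{3-j}$ switches with probability $1-o(1)$. Since regret never exceeds $N$, some instance with this property has regret at least $0.9N$.

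The number of states is $S=1+HW\big((RA+1)^j+1\big)$. For large $b$, this gives $R^{2j}\le S\le R^{2j+2}$. Hence

$$A,H,M\le R^2\le S^\delta,\qquad R^{3-j}\le S^{-1/2+2/(j+1)}\le S^{-1/2+\delta}.$$

Finally, $b\ge S^{1/(4j(j+1))}$. So $\exp(S^c)\le2^{b/2}$ for $c=1/(5j(j+1))$ and large $b$. This proves Theorem 2.

For Corollary 2, regard each episode that contains a masked stage as a replacement of $P^z$ by the Markov kernel $P_n$. The expected number of such episodes is at most $Nb\omega_0=o(NR^{3-j})$. The same averaging argument, applied to $NV^*(P^z)$ minus the expected reward, gives the claim. ∎

### C.2 Proof of Theorem 3

The construction uses the random-evaluation step of the sum-check protocol (Lund et al., 1992).

Fix $m$ such that $D=2^m-1$ exceeds $K(m+2)$, and put $L=mD$. Let $\mathbb F$ be a field whose size $q$ is a power of two tending to infinity. Let $\mathcal V$ be the $D$-dimensional space of multilinear polynomials on $\mathbb F^m$ that vanish at $0$. Draw $f\in\mathcal V$ uniformly.

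**Moves.** The agent holds a pair $(\xi,y)\in\mathbb F^m\times\mathbb F$, initially $(0,0)$, and makes $L$ moves. The moves cycle through the coordinates $i=1,\dots,m$. In a move, the agent chooses $a\in\mathbb F$, the environment draws $t\in\mathbb F$, and the pair becomes $(\xi+te_i,\ y+at)$. One last step leads to a terminal state with reward zero or one.

The agent spells each $a$ with $\log_2q$ binary actions, and the state stores the bits chosen so far. Thus $A=2$, $H=L\log_2q+1$ and $S=\Theta(q^{m+2})$.

Define the *error* $\epsilon=y-f(\xi)$, and put $\beta=a-\partial_if(\xi)$. By multilinearity, a move changes the error to $\epsilon+\beta t$. We use three kinds of move. When $\beta=0$, all three draw $t$ uniformly. When $\beta\ne0$, put $t^*=-\epsilon/\beta$.

- A *strict* move draws $t$ uniformly from $\mathbb F\setminus\{t^*\}$.
- A *repair* move takes $t=t^*$.
- A *uniform* move draws $t$ uniformly from $\mathbb F$.

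A strict move produces zero error only if the error was already zero. A uniform move is the mixture of a repair move, with probability $1/q$, and a strict move.

**The random instance.** Kernel $\theta_0$ makes only strict moves and gives reward one exactly when the final error is zero. Its optimal value is one, attained by choosing $a=\partial_if(\xi)$.

For $1\le h\le L$, kernel $\theta_h$ makes strict moves before move $h$, a repair move at $h$, and uniform moves afterwards. It never gives reward. Thus $M=L+1$.

Independently in each episode, use $\theta_h$ with probability $(1-1/q)^{h-1}/q$ for $h\ge1$, and use $\theta_0$ otherwise.

**Regret.** This mixture can be generated by making each move a repair move independently with probability $1/q$, where $h$ is the first such move. So the observed moves are uniform moves.

Reward is possible only in a *perfect* episode, meaning one in which every error is zero. Until the first perfect episode, the interaction can therefore be coupled with one in a decoy MDP that has uniform moves and no reward.

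In the decoy, all trajectories are independent of $f$. Within an episode, the points $\xi$ reached after $m,2m,\dots,Dm$ moves are independent and uniform. Let $r$ be the rank of the evaluation maps at these points on $\mathcal V$. Given the trajectory, the episode is perfect with probability at most $q^{-r}$.

Given fewer than $D$ points, some nonzero member of $\mathcal V$ vanishes on all of them. By the Schwartz–Zippel lemma, it vanishes at the next point with probability at most $m/q$. Otherwise that point increases the rank. Hence

$$\mathbb E\,q^{-r}\le\big((m+1)/q\big)^D.$$

For $N\le S^K=o(q^D)$, the probability of any perfect episode is $o(1)$. Each episode uses $\theta_0$ with probability at least $1-L/q$. So the regret averaged over instances is $(1-o(1))N$.

The expected number of switches is at most $2LN/q=o(S^{-\eta}N)$ for $\eta=1/(m+3)$. Markov's inequality and averaging, as in Appendix C.1, give the required instance. ∎

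### C.3 Proof of Corollary 1

Theorem 1 shows that $1/4$, and hence every larger exponent, is attainable.

Suppose $\gamma<1/4$ is attainable with constant $k$. Choose $\delta>0$ so that $\gamma+(3k+1)\delta<1/4$. Take the sizes of Theorem 2, with $N=\lceil S^{5k^2}\rceil$ and $J=\lfloor S^{-1/2+\delta}N\rfloor$. For large $S$, we have $N\le\exp(S^c)$ and $\iota=O(\log S)$. Definition 1 gives

$$\frac{\mathrm{Reg}}N\le k\,\iota^kS^{3k\delta+\gamma-1/4+\delta/2}+kS^{4k-5k}\longrightarrow0.$$

This contradicts Theorem 2. ∎
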